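# A Smoothed Analysis of Multiplicative and Gradient-Based Methods for Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monotone games whose losses receive a small Gaussian linear perturbation, and ask how fast the last iterate of a learning method converges. In zero-sum matrix games, extragradient (EG) and optimistic gradient (OG) are known to have polynomial smoothed complexity with high probability. The same question was left open for optimistic multiplicative weights (OMWU), which can be arbitrarily slow in the worst case. We answer it positively: OMWU converges linearly at a smoothed polynomial rate in every Lipschitz monotone game on a product of simplices. We then show that expected running time separates the two geometries. For OMWU it is infinite, already on perturbed matching pennies. For EG and OG it is $O((1+Lw/\sigma)^2\log(1/\epsilon))$, where $L$ is the Lipschitz constant, $\sigma$ the noise level and $w$ the Gaussian width of the strategy set. This bound is tight.

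## 1 Introduction

Many learning systems are trained by letting several players adapt to one another. The strategies that get deployed are usually the current ones, so one wants the last iterate to approach an equilibrium. Plain gradient steps do not achieve this, even in bilinear games. Methods with an extrapolation step do. The standard ones are EG (Korpelevich, 1976), OG (Popov, 1980) and, for mixed strategies, OMWU (Rakhlin and Sridharan, 2013).

In matrix games these methods converge linearly, but with constants that can be arbitrarily bad (Tseng, 1995; Wei et al., 2021). For OMWU, the duality gap can be of constant size after arbitrarily many rounds of a $2\times2$ game (Cai et al., 2024). Smoothed analysis (Spielman and Teng, 2004) asks whether such behavior survives a small random perturbation.

Anagnostides and Sandholm (2024) proved that, with high probability, EG and OG solve a perturbed matrix game with $d$ actions in $\mathrm{poly}(d,1/\sigma)\log(1/\epsilon)$ steps. Their bound for OMWU is not polynomial, and they left that case open. Their results also do not cover expected running time or nonlinear games. We address these three points.

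- In §4 we study the approximate equilibria of a perturbed monotone game. At a scale set by the Gaussian width, their expected packing number is at most 5.
- In §5 we prove that OMWU has polynomial smoothed complexity, with any number of players and nonlinear losses. We also show that its expected convergence time can be infinite.
- In §6 we bound the expected convergence time of EG and OG on any compact convex set, and give a matching lower bound. We then specialize all the upper bounds to matrix games with independent noise on each entry.

| | Anagnostides and Sandholm (2024), matrix games | This work, monotone games |
|---|---|---|
| OMWU, high probability | not polynomial | polynomial (Thm. 2) |
| OMWU, expectation | – | can be infinite (Thm. 3) |
| EG and OG | polynomial, with high probability | $\Theta((1+Lw/\sigma)^2)$ in expectation (Thms. 4, 5) |

*Table 1: Smoothed number of iterations per digit of accuracy.*

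## 2 Related Work

**Error bounds** are the classical route to linear rates for EG (Tseng, 1995), and Wei et al. (2021) used them for OG with constraints. Azizian et al. (2020) keep two terms in the one-step inequality for EG and OG. One comes from monotonicity, and the other is a movement term that an error bound converts into progress. Our analysis of OMWU uses the same two terms. An additional argument is needed because small movement does not imply a small residual near the boundary of the simplex. We also use the monotonicity of the residual discovered by Cai et al. (2022).

**Optimistic multiplicative weights** converges in matrix games with a unique equilibrium (Daskalakis and Panageas, 2019), and does so linearly (Wei et al., 2021). Anagnostides and Sandholm (2024) point out that the latter analysis is exponential however well conditioned the game is. Recent papers study slow convergence through energy dissipation (Lazarsfeld et al., 2026), prove convergence for smooth convex-concave problems (Orabona, 2026), and remove uniqueness from the linear rate (arXiv:2612.48891). We know of no polynomial smoothed bound in this literature. Our lower bound for OMWU uses the mechanism of Cai et al. (2024), which we need on an open set of games.

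**Random linear perturbations** isolate the solutions of discrete problems (Mulmuley et al., 1987; Beier and Vöcking, 2006) and make convex problems nondegenerate (Drusvyatskiy and Lewis, 2011). Areces et al. (2026) use them to find stationary points in stochastic convex optimization. In a different random model, Xiong (2025) gives high-probability bounds for a restarted primal-dual method on linear programs.

Notation is collected in §A, and all proofs are in the appendices that follow it.

## 3 Background and motivation

### 3.1 Monotone games and their perturbations

Let $X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $D>0$. A game is described by the continuous vector field $v:X\to\mathbb R^d$ that stacks each player's gradient of their own loss. It is *monotone* if $\langle v(x)-v(x'),x-x'\rangle\ge0$ on $X$. Examples are convex minimization, convex-concave saddle-point problems and zero-sum polymatrix games.

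An adversary chooses a monotone $v$, and the method is run on
$$F=v-b,\qquad b\sim\mathcal N(0,\sigma^2I_d).$$
Write $N_X$ for the normal cone, and define
$$\operatorname{res}(x)=\min_{c\in N_X(x)}\|F(x)+c\|_2,\qquad \operatorname{gap}(x)=\max_{z\in X}\langle F(x),x-z\rangle\le D\operatorname{res}(x).$$
An *equilibrium* $x^*$ is a point where these vanish. In a matrix game, $\operatorname{gap}$ is the duality gap. The *Gaussian width* of $X$ is $w=\mathbb E\max_{x\in X}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_d)$.

### 3.2 Methods and convergence analysis

We use two geometries. Each has a norm and a Bregman divergence with $\mathcal D(z,x)\ge\frac12\|z-x\|^2$.

**Euclidean geometry.** The norm is $\|\cdot\|_2$ and $\mathcal D(z,x)=\frac12\|z-x\|_2^2$. The starting point $x_0\in X$ is arbitrary and may depend on $b$.

**Entropic geometry.** The set $X$ is a product of simplices, one for each player $p$. Each player has at least two actions, and there are $d$ actions in total. The norm is $\|x\|^2=\sum_p\|x^p\|_1^2$, and $\mathcal D$ is the sum of the players' Kullback–Leibler divergences. The starting point is uniform.

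In both cases $L$ satisfies $\|v(x)-v(x')\|_*\le L\|x-x'\|$, and **the step size satisfies $0<\eta\le1/(4L)$**. With $\operatorname{prox}_x(u)=\arg\min_{z\in X}\{\langle u,z\rangle+\mathcal D(z,x)\}$, the iterates are
$$y_k=\operatorname{prox}_{x_k}(\eta F(z_k)),\qquad x_{k+1}=\operatorname{prox}_{x_k}(\eta F(y_k)).$$
The choice $z_k=x_k$ gives EG, or mirror-prox in the entropic geometry (Nemirovski, 2004). The choice $z_k=y_{k-1}$, with $z_0=x_0$, gives OG or OMWU. The *convergence time* is
$$T_\epsilon=\min\{k:\ \operatorname{gap}(y_l)\le\epsilon\text{ for all }l\ge k\}.$$

All four methods satisfy the following standard inequality. Set
$$e_k=\eta(F(x_k)-F(z_k)),\qquad \Theta_k(x)=\mathcal D(x,x_k)+2\|e_k\|_*^2,$$
$$Q_k=\tfrac34\|x_k-y_k\|^2+\tfrac14\|y_k-x_{k+1}\|^2 .$$

**Lemma 1.** *For all $x\in X$ and $k\ge0$,*
$$\eta\langle F(y_k),y_k-x\rangle+\tfrac12Q_k\le\Theta_k(x)-\Theta_{k+1}(x).$$

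At $x=x^*$, both terms on the left are nonnegative.

## 4 Geometry of approximate equilibria

Let $S_r=\{x\in X:\operatorname{res}(x)\le r\}$ and $\Lambda=\sup_{r>0}\operatorname{diam}(S_r)/r$. If $\Lambda$ is finite, the equilibrium is unique and the error bound $\|x-x^*\|_2\le\Lambda\operatorname{res}(x)$ holds on $X$. For OMWU, a rough estimate of $\Lambda$ is enough.

**Lemma 2.** *If $d\ge2$, then $\mathbb P(\Lambda>t)\le Cdw/(\sigma t)$ for all $t>0$.*

The usual analysis of EG needs of order $(\Lambda/\eta)^2$ steps per digit. It cannot give a finite expectation.

**Example 1 (Linear loss).** Take $X=[-1,1]$ and $v=0$. Then $\Lambda=2/|b|$, so even $\mathbb E\Lambda$ is infinite.

We therefore use a finer description of $S_r$. Let $\operatorname{pack}(S,h)$ be the largest number of points of $S$ whose pairwise Euclidean distances exceed $h$.

**Theorem 1.** *For every monotone $v$ and every $r>0$,*
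$$\mathbb E\operatorname{pack}\big(S_r,\ 8rw/\sigma\big)\le5 .$$

No Lipschitz assumption is needed, and the dimension enters only through $w$. The theorem controls the size of $S_r$ in all directions at once. This matters because a slow rotation requires $S_r$ to be large in two directions, which is rarer than being large in one.

## 5 Smoothed analysis of OMWU

This section uses the entropic geometry. Its results hold for mirror-prox as well.

**Theorem 2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the equilibrium is unique and, for every $\eta\le1/(4L)$ and every $k\ge0$, OMWU satisfies*
$$\mathcal D(x^*,x_k)+\|y_k-x^*\|^2\le Cd\,e^{-k/\tau},\qquad \tau=C\left(\frac{d^4}{\delta}\Big(1+\frac1{\eta\sigma}\Big)\right)^{19}.$$

We have not optimized the exponents. The theorem follows from a deterministic rate, stated in terms of the following condition number.

Write $i\sim j$ if actions $i$ and $j$ belong to the same player, and let $F_{ij}=F_i-F_j$. Define
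$$g(x)=\max\{F_{ij}(x):\ i\sim j,\ x_i>0\}.$$
Let $x^{(i)}$ be the equilibrium of the game with action $i$ deleted. The disadvantage of action $i$ at that point is
$$\xi_i=\max_{j\sim i,\ j\ne i}F_{ij}(x^{(i)}).$$
Let $\Gamma$ be the smallest number, possibly infinite, with these two properties:

- **(G1)** The equilibrium is unique and $\|x-x^*\|\le\Gamma g(x)$ on $X$. The same holds in each of the $d$ games with one action deleted.
- **(G2)** $|\xi_i|\ge1/\Gamma$ for every action $i$.

**Proposition 1.** *Let $F$ be monotone and $L$-Lipschitz, and let $K\ge\max(d,\Gamma/\eta)$ be an integer. Then*
$$\Theta_k(x^*)\le2d\exp\big(-2^{-22}K^{-19}k\big).$$

**Interpretation of the rate.** An action used at equilibrium may have exponentially small probability along the trajectory. A single step then cannot be relied on to make polynomial progress. However, the *logarithm* of that probability stays polynomially bounded. If the iterates stall far from equilibrium, some log-ratio of two such probabilities drifts at a steady speed. A stall therefore lasts only polynomially long, and we measure progress over windows of that length.

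**Lower bound on the tail.** Theorem 2 cannot be strengthened to a bound in expectation.

**Theorem 3.** *Let $v$ be the field of matching pennies, with matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. For every $\sigma>0$ and $\eta\le1/4$, there is $c_{\eta,\sigma}>0$ such that OMWU satisfies*
$$\mathbb P(T_\epsilon>t)\ge c_{\eta,\sigma}/t\qquad\text{for all }t\ge1\text{ and }\epsilon\le10^{-5}.$$
*In particular, $\mathbb E\,T_\epsilon=\infty$.*

## 6 Expected complexity of EG and OG

### 6.1 General monotone games

We now use the Euclidean geometry, and set $\kappa=1+w/(\eta\sigma)$.

**Theorem 4.** *For every monotone $L$-Lipschitz $v$ and every $\epsilon>0$, EG and OG satisfy*
$$\mathbb E\,T_\epsilon\le C\kappa^2\log\Big(2+\frac{D^2}{\eta\epsilon}\Big).$$

The link with Theorem 1 is deterministic. Define
$$\rho_k^2=\operatorname{res}(x_k)^2+2\|F(x_k)-F(z_k)\|_2^2 .$$
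This sequence is nonincreasing (§E.1).

**Proposition 2.** *For all $r>0$ and $h\ge\frac32\eta r$,*
$$\#\{k:\ r/2<\rho_k\le r\}\le663\Big(\frac h{\eta r}\Big)^2\operatorname{pack}(S_r,h).$$

So the method can spend a long time at one residual level only by visiting many separated points. The bound covers straight drifts, slow spirals and any mixture of the two. It does not require the update map to be nonexpansive.

**Tightness.** The factor $\kappa^2$ is attained in arbitrarily high dimension.

**Theorem 5.** *Let $m$ be odd, $X=[-1,1]^{2m}$ and $\eta\sigma\le1/4$. There are a bilinear game with $L=\sigma$ and a starting point, depending on $b$, for which EG and OG satisfy*
$$\liminf_{\epsilon\to0}\frac{\mathbb E\,T_\epsilon}{\log(1/\epsilon)}\ge c\kappa^2 .$$

On these cubes $w$ is of order $m$ and $D$ is of order $\sqrt m$. Hence the width in Theorem 4 cannot be replaced by the diameter.

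### 6.2 Matrix games

Anagnostides and Sandholm (2024) consider $\min_p\max_q p^TAq$ over two simplices, with $A=\bar A+\sigma G$. Here $\bar A\in[-1,1]^{n_1\times n_2}$, $\sigma\le1$, and $G$ has independent standard Gaussian entries. Let $n_1,n_2\ge2$ and $d=n_1+n_2$. Let $\Pi$ denote the orthogonal projection onto zero-sum vectors, in either dimension.

**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, OMWU with $\eta=1/(4\max_{ij}|A_{ij}|)$ satisfies*
$$T_\epsilon\le\mathrm{poly}(d,1/\sigma,1/\delta)\log(2/\epsilon).$$

*(ii) EG and OG with $\eta=1/(4\|\Pi A\Pi\|_{\rm op})$ satisfy*
$$\mathbb E\,T_\epsilon\le C\sigma^{-2}d^3\log d\,\log(d/\epsilon).$$

Part (i) settles the case of OMWU in their model. Part (ii) gives polynomial complexity in expectation, which is the original criterion of Spielman and Teng (2004).

## 7 Conclusion

A small Gaussian perturbation gives OMWU a polynomial linear rate in every Lipschitz monotone game on simplices. Its slow instances are rare, but frequent enough to make the expected convergence time infinite. EG and OG have finite expected complexity, which we determined up to a constant factor.

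For OMWU, the optimal polynomial remains unknown. In particular, the dependence on the failure probability lies between $\delta^{-1}$ and $\delta^{-19}$.

## A Notation

The letters $C$ and $c$ denote positive universal constants that may change between occurrences. The density of $\mathcal N(0,s^2I_d)$ is $\varphi_s$, and $\mathbf 1$ is the all-ones vector. In §C and §E.1–E.4, $\|\cdot\|$ is the Euclidean norm.

Multiplying $F$ by $\eta$ reduces any run to one with step size 1 and $L\le1/4$. This multiplies $\sigma$, residuals and gaps by $\eta$, and divides $\Gamma$ by $\eta$. We refer to it as *normalizing $\eta=1$*.

## B Proof of Lemma 1

Normalize $\eta=1$. The optimality conditions of the two prox steps give
$$\langle F(y_k),x_{k+1}-x\rangle\le\mathcal D(x,x_k)-\mathcal D(x,x_{k+1})-\mathcal D(x_{k+1},x_k),$$
$$\langle F(z_k),y_k-x_{k+1}\rangle\le\mathcal D(x_{k+1},x_k)-\mathcal D(x_{k+1},y_k)-\mathcal D(y_k,x_k).$$
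Let $s=\|x_k-y_k\|$ and $t=\|y_k-x_{k+1}\|$. We have $\|F(y_k)-F(z_k)\|_*\le s/4+\|e_k\|_*$. Adding the two inequalities yields
$$\langle F(y_k),y_k-x\rangle\le\mathcal D(x,x_k)-\mathcal D(x,x_{k+1})-\tfrac12(s^2+t^2)+(s/4+\|e_k\|_*)t .$$
The last term is at most $s^2/8+t^2/4+2\|e_k\|_*^2$. For both choices of $z_{k+1}$ we have $\|e_{k+1}\|_*\le t/4$, so $2\|e_{k+1}\|_*^2\le t^2/8$. The claim follows. ∎

## C Proofs of §4

### C.1 Properties of solution sets and resolvents

We use the following published results.

- A continuous monotone field on a compact convex set has a nonempty compact convex set of equilibria. If the field is strongly monotone, the equilibrium is unique (Facchinei and Pang, 2003, Ch. 2).
- For compact convex $Y$ with Gaussian width $w(Y)$, one has $\int\max_{z\in Y}\varphi_1(y-z)\,dy\le e^{w(Y)}$ (McMullen, 1991; Vitale, 1996).
- For a finite measure $\mu$ on $\mathbb R^d$, let $M\mu(b)=\sup_R\mu(B(b,R))/\operatorname{vol}B(b,R)$, over Euclidean balls. Then $\operatorname{vol}\{M\mu>t\}\le Cd\,\mu(\mathbb R^d)/t$. This is due to Stein and Strömberg (1983) for densities, and extends to measures by mollification.

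**Lemma 3.** *For convex $U\subset\mathbb R^d$, the union over $u\in U$ of the equilibria of $F-u$ is connected. In particular, $S_r$ is connected.*

*Proof.* The map from $u$ to the equilibria of $F-u$ has closed graph and values in the compact set $X$, so it is upper semicontinuous. Its values are nonempty and connected. Such a map sends connected sets to connected sets. ∎

For $\lambda>0$ and $y\in\mathbb R^d$, let $J_\lambda(y)$ be the unique $x\in X$ with $y-\lambda x\in v(x)+N_X(x)$. Set $P_\lambda(y)=y-\lambda J_\lambda(y)$. Both maps are continuous and do not depend on $b$. Since $J_\lambda(y)\in X$, the McMullen–Vitale inequality gives
$$\int\varphi_s(P_\lambda(y))\,dy\le\int\max_{x\in X}\varphi_s(y-\lambda x)\,dy\le e^{\lambda w/s}.\tag{1}$$

**Lemma 4.** *Fix $x\in S_r$ and $\zeta\in\mathbb R^d$. Let $y=b+\lambda x+\zeta$ and $a_\lambda=\lambda\|J_\lambda(y)-x\|$. Then*
$$\|P_\lambda(y)-b\|^2\le\|\zeta\|^2+2ra_\lambda-a_\lambda^2\le\|\zeta\|^2+r^2.\tag{2}$$
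*Moreover, $a_\lambda$ is bounded and nondecreasing in $\lambda$.*

*Proof.* Let $\delta_\lambda=J_\lambda(y)-x$, so that $\zeta=P_\lambda(y)-b+\lambda\delta_\lambda$. Choose $u\in v(x)+N_X(x)$ with $\|u-b\|\le r$. Monotonicity of $v+N_X$ gives
$$\langle P_\lambda(y)-b,\delta_\lambda\rangle\ge\langle u-b,\delta_\lambda\rangle\ge-r\|\delta_\lambda\|.$$
Expanding $\|\zeta\|^2$ proves (2). As the left side of (2) is nonnegative, $a_\lambda$ is bounded.

For $\mu>\lambda$, monotonicity between the points $x+\delta_\lambda$ and $x+\delta_\mu$ reads $\langle\mu\delta_\mu-\lambda\delta_\lambda,\delta_\lambda-\delta_\mu\rangle\ge0$. By Cauchy–Schwarz,
$$(a_\lambda-a_\mu)(\|\delta_\lambda\|-\|\delta_\mu\|)\le0.$$
If $a_\mu<a_\lambda$, both factors would be positive. Hence $a_\mu\ge a_\lambda$. ∎

### C.2 Proof of Theorem 1

Let $h=8rw/\sigma$ and $\lambda_k=2^k\sigma/w$. Define
$$Z_k(b)=\int\varphi_r(P_{\lambda_k}(y)-b)\,dy .$$
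Averaging over $b$ replaces $\varphi_r(\cdot-b)$ by $\varphi_s$ with $s^2=r^2+\sigma^2$. So (1) gives $\mathbb EZ_k\le e^{2^k}$.

Fix $b$, and let $x_1,\dots,x_N\in S_r$ have pairwise distances greater than $h$. For each $i$ and $\zeta$, let $k(i,\zeta)$ be the first $k\ge0$ such that
$$\|J_{\lambda_k}(y)-x_i\|\le h/2,\qquad\text{where } y=b+\lambda_kx_i+\zeta .$$
It exists because $a_\lambda$ is bounded. If $k=k(i,\zeta)\ge1$, minimality and Lemma 4 give
$$a_{\lambda_k}\ge a_{\lambda_{k-1}}\ge\lambda_{k-1}h/2=2^{k+1}r .$$
Therefore, by (2), whenever $k(i,\zeta)=k$,
$$\varphi_r(\zeta)\le c_k\,\varphi_r(P_{\lambda_k}(y)-b),$$
where $c_0=e^{1/2}$ and $c_k=\exp(2^{k+1}-2^{2k+1})$ for $k\ge1$.

For fixed $k$, the sets $\{y:\|J_{\lambda_k}(y)-x_i\|\le h/2\}$ are pairwise disjoint. Changing variables from $\zeta$ to $y$, we obtain
$$N=\sum_{k\ge0}\sum_{i=1}^N\int_{k(i,\zeta)=k}\varphi_r(\zeta)\,d\zeta\le\sum_{k\ge0}c_kZ_k(b).$$
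The packing number is measurable in $b$, since its superlevel sets are projections of $\sigma$-compact sets. Its expectation is thus at most
$$\sum_{k\ge0}c_ke^{2^k}=e^{3/2}+e^{-2}+e^{-20}+\dots<5 .\qquad∎$$

### C.3 Proof of Lemma 2

Rescale so that $\sigma=1$, and take $\lambda=1/w$. Let $\nu$ be the image of Lebesgue measure under $P_\lambda$. By (1), $\int\varphi_1\,d\nu\le e$. For $r>0$ write $R=\sqrt d\,r$. We treat large and small $R$ separately.

*Large scales.* If $R>1/(1+\|b\|)$, then $\operatorname{diam}(S_r)/r\le D\sqrt d(1+\|b\|)$. This bound has mean at most $2dD\le Cdw$, because $w\ge D/\sqrt{2\pi}$. By Markov's inequality, it exceeds $t$ with probability at most $Cdw/t$.

*Small scales.* Suppose that $\operatorname{diam}(S_r)>tr$ for some $r$ with $R\le1/(1+\|b\|)$. By (2), $P_\lambda$ maps the $\sqrt{d-1}\,r$-neighborhood of $b+\lambda S_r$ into $B(b,R)$. By Lemma 3, the projection of $b+\lambda S_r$ on some line contains an interval of length $\lambda tr$. Slice the neighborhood orthogonally to that line. With $\omega_d$ the volume of the unit ball,
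$$\frac{\nu(B(b,R))}{\omega_dR^d}\ge\frac{\lambda t}{\sqrt d}\,\frac{\omega_{d-1}}{\omega_d}\Big(1-\frac1d\Big)^{(d-1)/2}\ge c\lambda t,$$
since $\omega_{d-1}/\omega_d\ge\sqrt{d/(2\pi)}$.

Let $W_j=\{u:j\le\|u\|^2<j+1\}$ and $W'_j=\bigcup_{|l-j|\le2}W_l$. If $b\in W_j$, the bound on $R$ gives $B(b,R)\subset W'_j$. Apply the maximal inequality to $\nu$ restricted to $W'_j$. It shows that such $b\in W_j$ occupy volume at most $Cd\,\nu(W'_j)/(\lambda t)$.

The density $\varphi_1$ varies by a bounded factor on $W'_j$, and each point lies in at most five of these sets. Summing over $j$, the probability of this case is at most
$$\frac{Cd}{\lambda t}\int\varphi_1\,d\nu\le\frac{Cdw}t.\qquad∎$$

## D Proofs of §5

We use two observations.

First, $g(x)\le t$ if and only if $x$ is an equilibrium of $F-u$ for some $u$ with $\|u\|_\infty\le t/2$. The "if" direction is immediate. For the other, take
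$$u_i=\min\Big\{F_i(x)-\min_{j\sim i}F_j(x),\ t\Big\}-t/2.$$
Hence $\operatorname{res}(x)\le\sqrt d\,g(x)$, and the sublevel sets of $g$ are connected by Lemma 3. Both facts also hold in any game obtained by deleting actions.

Second, Lemma 1 gives $\mathcal D(x^*,x_k)\le\Theta_k(x^*)\le\mathcal D(x^*,x_0)$. Let $d_p$ be the number of actions of player $p$. Adding the entropy of $x^*$ to both sides, and using that $x_0$ is uniform,
$$\sum_ix_i^*\log\frac1{x_{k,i}}\le\sum_p\log d_p\le d.\tag{3}$$
For the same reason, $\Theta_k(x^*)\le d$.

### D.1 Proof of Proposition 1

Normalize $\eta=1$, so that $K\ge\max(d,\Gamma)\ge2$. Each $F_{ij}$ is then $\frac12$-Lipschitz. Let $I$ be the support of $x^*$, and define
$$m(x)=\sum_{i\notin I}x_i,\qquad a(x)=\max\{F_{ij}(x):\ i\sim j,\ i,j\in I\}.$$

**Step 1: margins at the equilibrium.** If $i\notin I$, then $x^{(i)}=x^*$. By (G2), the loss of $i$ at $x^*$ exceeds that player's smallest loss by at least $1/K$. Monotonicity gives, for all $y\in X$,
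$$\langle F(y),y-x^*\rangle\ge\langle F(x^*),y-x^*\rangle\ge m(y)/K.\tag{4}$$

Next we show that $x_i^*\ge K^{-2}$ for $i\in I$. We may assume $x_i^*<1$. Move the mass of $i$ to another action of the same player in $I$, and call the result $x'$. Then $\|x'-x^*\|=2x_i^*$, so $g(x')\le x_i^*$ in the game without $i$. By (G1),
$$\|x^{(i)}-x^*\|\le(K+2)x_i^*\le2Kx_i^*.$$
The function $\max_{j\sim i,j\ne i}F_{ij}$ vanishes at $x^*$. Hence $1/K\le|\xi_i|\le Kx_i^*$, as claimed. With (3), this yields
$$0\le\log(1/x_{k,i})\le K^3\qquad\text{for all }i\in I,\ k\ge0.\tag{5}$$

**Step 2: an error bound involving only actions in $I$.** We claim that for all $y\in X$,
$$\min\{\|y-x^*\|,\ 1/K\}\le Ka(y)+2Km(y).\tag{6}$$

Let $X_I$ be the face of points supported in $I$. Let $g_I\le a$ be the function $g$ of the game restricted to that face. Suppose that $x\in X_I$ and $\|x-x^*\|\le1/K$. By Step 1, $F_{ij}(x)<0$ whenever $i\sim j$, $i\in I$ and $j\notin I$. So $g(x)=g_I(x)$, and (G1) gives $\|x-x^*\|\le Kg_I(x)$.

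Let $t<K^{-2}$. The set $\{x\in X_I:g_I(x)\le t\}$ is connected and contains $x^*$. None of its points is at a distance in $(Kt,1/K]$ from $x^*$, so all are within $Kt$ of $x^*$. This proves (6) on $X_I$, the case $a(y)\ge K^{-2}$ being trivial.

A general $y$ is within $2m(y)$ of some $y'\in X_I$, and $a(y')\le a(y)+m(y)$. Since $K+2\le2K$, (6) follows.

**Step 3: a window with little progress.** Write $\Theta_k=\Theta_k(x^*)$ and $\Delta_k=\Theta_k-\Theta_{k+1}$. Lemma 1 and (4) give
$$m(y_k)\le K\Delta_k,\qquad\|x_k-y_k\|+\|y_k-x_{k+1}\|\le4\sqrt{\Delta_k}.\tag{7}$$
For $i\sim j$, the multiplicative update satisfies
$$\log\frac{x_{k+1,j}}{x_{k+1,i}}-\log\frac{x_{k,j}}{x_{k,i}}=F_{ij}(y_k).\tag{8}$$

Set $T=32K^6$ and $\theta=2^{-17}K^{-12}$. We will prove that, for every $k$,
$$\Theta_{k+T}\le(1-\theta/K)\,\Theta_k.\tag{9}$$
Since $\Theta_k\le K$, this holds if $\Theta_k-\Theta_{k+T}\ge\theta$. Assume the contrary. By (7) and Cauchy–Schwarz, the path $x_k,y_k,x_{k+1},\dots,x_{k+T}$ has length at most
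$$4\sqrt{T\theta}=1/(16K^3).$$
Let $l=k+1$.

**Step 4: the window is close to $x^*$.** Suppose that $\|y_l-x^*\|\ge1/(4K^2)$. By (6) and (7), $Ka(y_l)\ge1/(4K^2)-2K^2\theta$. So some pair $i\sim j$ in $I$ has $F_{ij}(y_l)\ge1/(8K^3)$.

It follows that $F_{ij}>1/(16K^3)$ along the whole path. By (8), the log-ratio of this pair increases by more than $T/(16K^3)=2K^3$. This contradicts (5).

**Step 5: contraction near $x^*$.** We now know that $x_l$, $y_l$ and $x_{l+1}$ are within $1/(2K^2)$ of $x^*$. Their coordinates in $I$ are therefore at least $1/(2K^2)$. By (8) and (7),
$$a(y_l)\le2K^2\|x_{l+1}-x_l\|\le8K^2\sqrt{\Delta_l}.$$
Then (6) and (7) give
$$\|x_{l+1}-x^*\|\le8K^3\sqrt{\Delta_l}+2K^2\Delta_l+4\sqrt{\Delta_l}\le10K^3\sqrt{\Delta_l}.$$

The point $z_l$ lies on the path. Comparing the two updates, for every $i$,
$$x_{l+1,i}\le y_{l,i}\exp\big(2\|F(y_l)-F(z_l)\|_\infty\big)\le2y_{l,i}.$$
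Hence $m(x_{l+1})\le2K\Delta_l$. Also $\|e_{l+1}\|_*\le\sqrt{\Delta_l}$ by (7). Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\Theta_{l+1}\le\sum_{i\in I}\frac{(x_i^*-x_{l+1,i})^2}{x_{l+1,i}}+m(x_{l+1})+2\|e_{l+1}\|_*^2\le(200K^8+2K+2)\Delta_l .$$
Thus $\Delta_l\ge\Theta_l/(202K^8)$. Since $\Theta$ is nonincreasing, (9) follows.

Iterating (9) gives
$$\Theta_k\le d\exp\big(-\lfloor k/T\rfloor\theta/K\big)\le2d\exp\big(-2^{-22}K^{-19}k\big).\qquad∎$$

### D.2 Proof of Theorem 2

We have $\|x-x^*\|\le\sqrt d\,\Lambda\operatorname{res}(x)\le d\Lambda g(x)$, and $w\le d$. Apply Lemma 2 to $X$ and to its $d$ faces $\{x_i=0\}$; a face that is a single point needs no argument. By a union bound, (G1) fails with constant $t$ with probability at most $Cd^4/(\sigma t)$.

The point $x^{(i)}$ is almost surely unique and does not depend on $b_i$. So $\xi_i$ equals $-b_i$ plus a function of the other coordinates of $b$, and $\mathbb P(|\xi_i|<1/t)\le1/(\sigma t)$. Altogether,
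$$\mathbb P(\Gamma>t)\le Cd^4/(\sigma t).\tag{10}$$
This estimate involves neither $\eta$ nor $L$.

On the event $\Gamma\le Cd^4/(\sigma\delta)$, apply Proposition 1 with $K=\lceil\max(d,\Gamma/\eta)\rceil$. Finally, (7) gives $\|y_k-x^*\|\le\sqrt{2\Theta_k}+4\sqrt{\Theta_k}$. ∎

### D.3 Proof of Theorem 3

Let $p$ and $q$ be the probabilities of the two players' first actions. Up to a constant, the perturbed objective is $4(p-p^*)(q-q^*)$, where $p^*$ and $q^*$ are independent nondegenerate Gaussians. Suppose that $q^*\in[0.005,0.01]$ and $p^*=\alpha\in(0,\alpha_0]$, where $\alpha_0$ is a small universal constant.

Write $y_k=(p_k,q_k)$, let $(u_k,s_k)$ be the logits of $x_k$, and set $h=4\eta\le1$. Then $u_0=s_0=0$ and
$$u_{k+1}=u_k-h(q_k-q^*),\qquad s_{k+1}=s_k+h(p_k-\alpha).$$
The logits of $y_k$ differ from those of $x_k$ by at most 1. By (3), $|s_k|\le2\log2/0.005<280$.

Let $k_0=\lceil1/(h\alpha)\rceil\le2/(h\alpha)$. For $k<k_0$ we have $s_k\ge-kh\alpha\ge-1$. So $q_k\ge1/(1+e^2)\ge q^*+0.1$, and hence $u_{k_0}\le-0.1/\alpha$.

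Suppose that $T_\epsilon\le k_0$. Since $\operatorname{gap}(y_k)\ge4(1-\alpha)(q^*-q_k)$, we have $q^*-q_k\le\epsilon$ for all $k\ge k_0$. For $k_0\le k\le1201k_0$, it follows that
$$u_k\le-0.1/\alpha+1200k_0h\epsilon\le-0.05/\alpha .$$
For these $k$, we get $p_k\le e^{1-0.05/\alpha}\le\alpha/2$. Thus $s_k$ decreases by at least $1200k_0h\alpha/2\ge600$ over this interval, which contradicts $|s_k|<280$.

Hence $T_\epsilon>1/(h\alpha)$. The density of $(p^*,q^*)$ is bounded below on $(0,\alpha_0]\times[0.005,0.01]$, which gives the tail bound. ∎

## E Proofs of §6

### E.1 Monotonicity of the residual

The first claim below is due to Cai et al. (2022), with a different weight in the potential for OG. We include a proof for our constants.

**Lemma 5.** *Normalize $\eta=1$. For EG and OG:*

*(i) $\rho_{k+1}\le\rho_k$;*

*(ii) $\rho_{k+1}^2\le8Q_k$;*

*(iii) $\|x_k-y_k\|$ and $\|x_k-x_{k+1}\|$ are at most $\frac32\rho_k$, and $\operatorname{res}(y_k)\le3\rho_k$.*

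*Proof.* Write $s=x_k-y_k$, $t=y_k-x_{k+1}$ and $e'=F(x_{k+1})-F(y_k)$. Then $\|e_{k+1}\|\le\|e'\|\le\|t\|/4$. Let $u$ be the shortest vector of $F(x_k)+N_X(x_k)$. The two projections give
$$s+e_k-F(x_k)\in N_X(y_k),\qquad u':=s+t+e'\in F(x_{k+1})+N_X(x_{k+1}).$$

(i) By the definition of the normal cone, and by monotonicity for the last inequality,
$$\langle u-F(x_k),s\rangle\ge0,\qquad\langle s+e_k-F(x_k),t\rangle\ge0,\qquad\langle F(x_k)-u',s+t\rangle\ge0 .$$
Their sum is $\langle u',s+t\rangle\le\langle u,s\rangle+\langle s+e_k,t\rangle$. Now use
$$2\langle u',s+t\rangle=\|u'\|^2+\|s+t\|^2-\|e'\|^2,\qquad 2\langle u,s\rangle\le\|u\|^2+\|s\|^2.$$
This gives
$$\|u'\|^2+2\|e'\|^2\le\|u\|^2-\|t\|^2+2\langle e_k,t\rangle+3\|e'\|^2\le\|u\|^2+2\|e_k\|^2 .$$
The left side is at least $\rho_{k+1}^2$.

(ii) We have
$$\rho_{k+1}^2\le\big(\|s\|+\tfrac54\|t\|\big)^2+\tfrac18\|t\|^2\le6\|s\|^2+2\|t\|^2=8Q_k.$$

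(iii) The point $x_k$ is the projection of $x_k+u-F(x_k)$ onto $X$. Projections are nonexpansive, so
$$\|s\|\le\|u-e_k\|\le\sqrt{3/2}\,\rho_k,\qquad\|s+t\|\le\|u\|+\|s\|/4\le\tfrac32\rho_k.$$
Finally, $\operatorname{res}(y_k)\le\|s+e_k+F(y_k)-F(x_k)\|\le3\rho_k$. ∎

### E.2 Proof of Proposition 2

Normalize $\eta=1$. By Lemma 5, the indices with $r/2<\rho_k\le r$ form an interval $\mathcal I$. For $k\in\mathcal I$, we have $x_k\in S_r$, and both $y_k$ and $x_{k+1}$ are within $h$ of $x_k$.

Call $[i,j]\subset\mathcal I$ a *loop* if $\|x_i-x_j\|\le h$, allowing $i=j$. Call a set *separated* if its pairwise distances exceed $h$. Let $M=221h^2/r^2$.

**Step 1: a loop with $\ell$ indices contains at least $\ell/M$ separated iterates.** This is clear if $i=j$. Otherwise, let $\bar y$ be the mean of $y_i,\dots,y_{j-1}$. By monotonicity,
$$\sum_{k=i}^{j-1}\langle F(y_k),y_k-\bar y\rangle=\sum_{k=i}^{j-1}\langle F(y_k)-F(\bar y),y_k-\bar y\rangle\ge0 .$$
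As in Anagnostides et al. (2022), nonnegative regret bounds the total movement. Let $R=\max_{i\le k\le j}\|x_k-x_i\|$, so that $\|x_i-\bar y\|\le R+h$. Sum Lemma 1 at $x=\bar y$ and use Lemma 5(ii):
$$(j-i)\frac{r^2}{32}\le\sum_{k=i}^{j-1}Q_k\le\|x_i-\bar y\|^2-\|x_j-\bar y\|^2+4\|e_i\|^2\le2h(R+h)+2r^2.$$

The sequence $\|x_k-x_i\|$ goes from 0 to $R$ in steps of size at most $h$. For each integer $0\le n\le R/(2h)$, it therefore takes a value in $[2nh,(2n+1)h)$. This gives $q=\lfloor R/(2h)\rfloor+1$ separated iterates. Since $R+h\le3hq$ and $h\ge\frac32r$,
$$\ell=j-i+1\le192\,qh^2/r^2+65\le Mq .$$

**Step 2: every finite interval $\mathcal J\subset\mathcal I$ contains at least $|\mathcal J|/(3M)$ separated iterates.** We use induction on $|\mathcal J|$, the empty case being trivial. Take a longest loop $[i,j]$ in $\mathcal J$, with $\ell$ indices. By maximality, indices of $\mathcal J$ that differ by at least $\ell$ give iterates more than $h$ apart.

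Consider the three intervals
$$\{k\in\mathcal J:k\le i-\ell\},\qquad[i,j],\qquad\{k\in\mathcal J:k\ge j+\ell\}.$$
Iterates from different intervals are more than $h$ apart. The outer two contain at least $|\mathcal J|-3\ell$ indices in total. Apply the induction hypothesis to them, and Step 1 to the middle one. The union is separated and has at least
$$\frac{|\mathcal J|-3\ell}{3M}+\frac\ell M=\frac{|\mathcal J|}{3M}$$
points.

Hence $|\mathcal I|\le3M\operatorname{pack}(S_r,h)$. ∎

### E.3 Proof of Theorem 4

Normalize $\eta=1$. Lemma 1 gives $Q_0\le D^2$, so $\rho_1\le3D$ by Lemma 5(ii). By Lemma 5(iii), $\operatorname{gap}(y_k)\le3D\rho_k$.

Let $r_l=3D\,2^{-l}$, and let $n\ge0$ be the first integer with $3Dr_n\le\epsilon$. Since $\rho_k$ is nonincreasing, Proposition 2 with $h=8\kappa r_l$ gives
$$T_\epsilon\le1+\sum_{l<n}\#\{k:r_l/2<\rho_k\le r_l\}\le1+C\kappa^2\sum_{l<n}\operatorname{pack}(S_{r_l},8r_lw/\sigma).$$
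By Theorem 1, each packing number has mean at most 5. Finally $n\le C\log(2+D^2/\epsilon)$, and undoing the normalization gives the statement. ∎

### E.4 Proof of Theorem 5

Let $\gamma=\sigma/m$, and consider $\min_p\max_q\gamma(\mathbf 1^Tp)(\mathbf 1^Tq)$ over $p,q\in[-1,1]^m$. Its Lipschitz constant is $\gamma m=\sigma$. Write the perturbation as $(b,b')$, so that
$$F(p,q)=\big(\gamma(\mathbf 1^Tq)\mathbf 1-b,\ -\gamma(\mathbf 1^Tp)\mathbf 1-b'\big).$$

**Step 1: with constant probability, each player has exactly one free coordinate.** Fix indices $i$ and $j$. Set $p_l=\operatorname{sign}(b_l-b_i)$ for $l\ne i$, and $q_l=\operatorname{sign}(b'_l-b'_j)$ for $l\ne j$. Then set
$$p_i=-b'_j/\gamma-\sum_{l\ne i}p_l,\qquad q_j=b_i/\gamma-\sum_{l\ne j}q_l .$$
Let $E_{ij}$ be the event that $|p_i|<1$ and $|q_j|<1$. On this event $(p,q)$ is an equilibrium, and almost surely $F$ is nonzero in every other coordinate. Equilibria are almost surely unique by Lemma 2, so the events $E_{ij}$ are almost surely disjoint.

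With probability at least $c/m$, both $|b_i|$ and $|b'_j|$ are at most $\sigma/\sqrt m$. Condition on such values. The two sums above are independent, and each has $m-1$ independent signs with a common mean of size $O(m^{-1/2})$. The event $E_{ij}$ asks each sum to equal a prescribed attainable even integer of size $O(\sqrt m)$. By Stirling's formula, each does so with probability at least $c/\sqrt m$. Thus $\mathbb P(E_{ij})\ge c/m^2$, and $\mathbb P(\bigcup_{ij}E_{ij})\ge c$.

**Step 2: the free coordinates rotate slowly.** On $E_{ij}$, start at a small nonzero displacement of $x^*$ in the coordinate $p_i$. By Lemma 1, all iterates stay close to $x^*$. The other coordinates then remain at their bounds, and the two free ones are never clipped.

Identify the displacement in the free coordinates with a complex number, and let $\theta=\eta\gamma\le1/4$. Then $\eta F$ acts as multiplication by $-\mathrm i\theta$.

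For EG, the multiplier is $1+\mathrm i\theta-\theta^2$ (see Azizian et al., 2020, Lemma 1). Its squared modulus is at least $1-\theta^2$.

For OG, $y_{k+1}=(1+2\mathrm i\theta)y_k-\mathrm i\theta y_{k-1}$, with $y_{-1}=x_0$. The characteristic roots satisfy
$$\mu_\pm=\tfrac12\big(1\pm\sqrt{1-4\theta^2}\big)+\mathrm i\theta,\qquad|\mu_+|^2\ge1-2\theta^2>|\mu_-|^2 .$$
Since $y_0/y_{-1}=1+\mathrm i\theta\ne\mu_-$, the coefficient of $\mu_+^k$ is nonzero.

The free coordinates stay away from the boundary, so the gap is at least a positive multiple of the displacement. For both methods, therefore, $\operatorname{gap}(y_k)\ge c'(1-2\theta^2)^{k/2}$ for large $k$, where $c'>0$ depends on the instance. It follows that
$$\liminf_{\epsilon\to0}\frac{T_\epsilon}{\log(1/\epsilon)}\ge\frac1{2\theta^2}\qquad\text{on }\bigcup_{ij}E_{ij}.$$
Finally, $w=2m\sqrt{2/\pi}$ gives $\kappa\le2/\theta$. Fatou's lemma concludes the proof. ∎

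### E.5 Proof of Corollary 1

Let $\zeta\in\mathbb R^{n_1}$ and $\zeta'\in\mathbb R^{n_2}$ be independent standard Gaussian vectors. The covariance of the matrix
$$H=(-\zeta\mathbf 1^T+\mathbf 1\zeta'^T)/\sqrt d$$
has largest eigenvalue $(n_1+n_2)/d=1$. So we may realize $G=G'+H$, with $G'$ Gaussian and independent of $(\zeta,\zeta')$. Let $A'=\bar A+\sigma G'$.

Up to a multiple of $\mathbf 1$ in each player's block, the field $(Aq,-A^Tp)$ equals $v-b$, where
$$v(p,q)=(\Pi A'q,\ -\Pi A'^Tp),\qquad b=\sigma(\zeta,\zeta')/\sqrt d .$$
Such multiples do not affect the iterates, the gap or $\Gamma$. The field $v$ is monotone on $X$. Conditionally on $A'$, we are thus in the model of §3, with noise level $\sigma/\sqrt d$.

(i) By (10) and a Gaussian tail bound, with probability at least $1-\delta$ both $\Gamma$ and $\max_{ij}|A_{ij}|$ are at most $\mathrm{poly}(d,1/\sigma,1/\delta)$. Apply Proposition 1 to $(Aq,-A^Tp)$, whose Lipschitz constant in the entropic geometry is at most $\max_{ij}|A_{ij}|$. Conclude with
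$$\operatorname{gap}(y_k)\le\sqrt2\max_{ij}|A_{ij}|\,\|y_k-x^*\|,\qquad\|y_k-x^*\|\le6\sqrt{\Theta_k(x^*)}.$$

(ii) On $X$, the field $v$ has Euclidean Lipschitz constant $L=\|\Pi A'\Pi\|_{\rm op}=\|\Pi A\Pi\|_{\rm op}$. So the step size depends on $A'$ only. We also have $D\le2$ and $w\le2\sqrt{2\log d}$. Theorem 4 gives
$$\mathbb E[T_\epsilon\mid A']\le C(1+L)^2\,\frac{d\log d}{\sigma^2}\,\log\Big(2+\frac{16L}\epsilon\Big).$$
The last logarithm is at most $\log(18d/\epsilon)+L/d$. Since $L\le\|\bar A\|_F+\|G\|_F$, we have $\mathbb EL^3\le Cd^3$. Taking expectations proves the bound. ∎
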